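\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=violet,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\title{An Eight-Color Proof of the 10/7 Bound for Maximum Entropy\\ on Half-Integral Cycle Cut Instances of the TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The maximum entropy algorithm for the metric TSP rounds a solution $x$ of the Subtour LP by sampling a 1-tree and adding a cheapest matching on its odd degree vertices. Jin, Klein, and Williamson \cite{JKW26} recently proved that on half-integral cycle cut instances its expected cost is at most $\frac{10}{7}$ times the cost of $x$. We give a shorter proof of their theorem that needs no case analysis. We color the edges at random with the eight three-bit numbers, so that each cut in a hierarchy of tight cuts sees four distinct colors with XOR zero. Comparing the colors of partner edges produces the maximum entropy 1-tree, and the leading bits of the colors correct its parity. The constant then comes from counting 12 of the 56 ordered pairs of distinct colors.
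\end{abstract}

\section{Introduction}

An instance of the metric traveling salesman problem (TSP) is a complete graph $G$ on a set $V$ of $n\ge3$ vertices, with nonnegative edge costs $c$ that satisfy the triangle inequality. The task is to find a cheapest Hamiltonian cycle. The standard lower bound on its cost is the \emph{Subtour LP} \cite{DFJ54,HK70}:
\[
\begin{aligned}
\min\quad & c(x)=\textstyle\sum_e c_ex_e\\
\text{s.t.}\quad & x(\delta(v))=2 && \text{for all } v\in V,\\
& x(\delta(S))\ge 2 && \text{for all } \emptyset\ne S\subsetneq V,\\
& 0\le x_e\le 1 && \text{for all edges } e.
\end{aligned}
\]
Here $\delta(S)$ denotes the edges leaving $S$, and $x(F)=\sum_{e\in F}x_e$.

The algorithm of Christofides \cite{Chr76} and Serdyukov \cite{Ser78} takes a minimum spanning tree, adds a cheapest perfect matching on its odd degree vertices, and shortcuts the resulting Eulerian graph. Wolsey \cite{Wol80} proved that this costs at most $\frac32$ times the LP value. The \emph{maximum entropy algorithm}, which originates in \cite{AGM+17,OSS11}, uses a random tree instead, drawn from the distribution of largest entropy whose edge marginals are prescribed by an LP solution. Karlin, Klein, and Oveis Gharan \cite{KKO24} proved that a version of it based on 1-trees (spanning trees with one extra edge) has approximation ratio slightly below $\frac32$. This paper concerns that version, on a class of instances where a much better ratio is known.

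\subsection{Our Contribution}

We give a new proof of the main theorem of Jin, Klein, and Williamson \cite{JKW26}. It applies to the following class, which they introduced in \cite{JKW25a}.

\begin{definition}
Let $G$ be a metric TSP instance and $x$ a feasible solution of its Subtour LP. A set $S\subset V$ is \textbf{tight} if $x(\delta(S))=2$. We call $(G,x)$ a \textbf{half-integral cycle cut instance} if every $x_e$ lies in $\{0,\frac12,1\}$ and every tight set with at least two vertices is the disjoint union of two tight sets.
\end{definition}

\begin{theorem}[\cite{JKW26}]\label{thm:main}
Let $(G,x)$ be a half-integral cycle cut instance and $r\in V$ any root. Draw $T$ from the maximum entropy distribution $\mu$ on 1-trees rooted at $r$ with marginals $x$, and let $M$ be a cheapest perfect matching on the odd degree vertices of $T$. Then
\[
\Ex\,[c(T)+c(M)]\le \frac{10}{7}\,c(x).
\]
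\end{theorem}

In particular, the algorithm is a $\frac{10}{7}$-approximation when such an $x$ is an optimal LP solution. For comparison, the ratio of the algorithm on this class is at least $\frac{11}{8}$ \cite{JKW25b}, and a different algorithm achieves $\frac43$ on it \cite{JKW25a}. We do not improve any of these constants. For general half-integral solutions, see \cite{KKO20,KT25}.

The proof in \cite{JKW26} prescribes a ``stationary'' law, with probabilities $\frac17$ and $\frac1{14}$, for the parities of the edges in each cut of a binary hierarchy. It corrects the tree by a five-case randomized rule at the root and a four-case rule below it, and then verifies, event by event, that the rules produce this law on every cut. We keep their hierarchy and their top-down order of work, but we replace the law, the rules, and the verification by one object: a uniformly random edge coloring with eight colors. That this coloring encodes a sample from $\mu$ comes down to the fact that eight colors form four pairs, of which only two are forbidden at each step. The cost of the parity correction follows from the symmetry of the colors. The parities we obtain do follow the stationary law of \cite{JKW26}, so the coloring can be read as an explanation of that law, but the proof never has to compute it. With four colors, the same idea also recovers the $\frac43$ bound of \cite{JKW25a} in a few lines (Remark~\ref{rem:four}).

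Our colorings are $\F_2^3$-flows. The idea of reading even subgraphs off such a flow and averaging over them is classical: see Jaeger's 8-flow theorem \cite{Jae79} and its application to cycle covers by Bermond, Jackson, and Jaeger \cite{BJJ83}. Flows in which prescribed pairs of edges must receive different values also appear in Ulyanov's work on Sabidussi's compatibility conjecture \cite{Uly26}. We use no result from these papers.

\section{Preliminaries and the Algorithm}

This section recalls the setting of \cite[Section 2]{JKW26}, with proofs for completeness. Let $H=(V,E)$ be the multigraph with $2x_e$ copies of each edge $e$, where each copy has cost $c_e$ and value $\frac12$. From now on, edges and cuts are those of $H$. Thus $H$ is 4-regular, every tight set has $|\delta(S)|=4$, and $c(E)=2c(x)$.

The set $V-r$ is tight. Split it into two tight sets, and keep splitting until only singletons remain. The sets obtained, including $V-r$, form a binary tree $\cT$, which we call the \emph{hierarchy}. It has $n-1$ leaves and hence $n-2$ non-singleton sets. If $S\in\cT$ has children $A$ and $B$, then the number of edges between $A$ and $B$ is $\frac12(|\delta(A)|+|\delta(B)|-|\delta(S)|)=2$. So we may name the edges as in Figure~\ref{fig:step}:
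\begin{equation}\label{eq:cuts}
\delta(S)=\{e,f,g,h\},\qquad \delta(A)=\{e,f,a,b\},\qquad \delta(B)=\{g,h,a,b\}.
\end{equation}
We call $a$ and $b$ \emph{partners}. We also divide the four edges of $\delta(r)=\delta(V-r)$ into two pairs of partners, the \emph{root pairs}. In \cite{JKW26} these are $\{e,f\}$ and $\{g,h\}$ for $S=V-r$; our proof works for any division. Every edge now has exactly one partner, since an edge that avoids $r$ joins the children of exactly one set of $\cT$. A \emph{transversal} is a set containing exactly one edge from each pair of partners.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[very thick] (0,0) ellipse (3.4 and 1.6);
\node at (0,1.9) {$S$};
\node[circle,draw,thick,minimum size=1.5cm] (A) at (-1.8,0) {$A$};
\node[circle,draw,thick,minimum size=1.5cm] (B) at (1.8,0) {$B$};
\draw (A.25) -- node[above] {$a:6$} (B.155);
\draw (A.335) -- node[below] {$b:3$} (B.205);
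\draw (A.155) -- (-4.3,0.8) node[left] {$e:1$};
\draw (A.205) -- (-4.3,-0.8) node[left] {$f:4$};
\draw (B.25) -- (4.3,0.8) node[right] {$g:2$};
\draw (B.335) -- (4.3,-0.8) node[right] {$h:7$};
\end{tikzpicture}
\caption{A set $S\in\cT$ and its children. The numbers illustrate Lemma~\ref{lem:count} with $d=5$: the cut $\delta(S)$ uses the classes $\{1,4\}$ and $\{2,7\}$, which leaves $\{0,5\}$ or $\{3,6\}$ for the partners $a,b$.}
\label{fig:step}
\end{figure}

A \emph{1-tree rooted at $r$} consists of a spanning tree of $V-r$ and one edge from each root pair.\footnote{This is the convention of the algorithm in \cite{JKW26}. One could instead allow any two edges of $H$ at $r$, in the manner of Held and Karp \cite{HK70}. Maximum entropy then picks a uniform 2-subset of $\delta(r)$, independently of the other edges. The resulting distribution is the average of the three distributions given by the three divisions of $\delta(r)$, so Theorem~\ref{thm:main} holds for it as well.} The distribution $\mu$ maximizes entropy among the distributions on these 1-trees in which every edge of $H$ has probability $\frac12$.

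\begin{fact}\label{fact:mu}
$\mu$ is the uniform distribution on transversals.
\end{fact}

\begin{proof}
By induction from the leaves, a transversal induces a spanning tree on every $S\in\cT$, so it is a 1-tree. The uniform distribution on transversals has marginals $\frac12$. It therefore suffices to show that every distribution on 1-trees with these marginals is supported on transversals. A set $S\in\cT$ spans $2(|S|-1)$ edges of $H$. So the random 1-tree has $|S|-1$ edges inside $S$ on average, and as it never has more, it always has exactly that many. Subtracting the counts for the two children from the count for $S$ leaves exactly one edge between the children.
\end{proof}

\section{Analysis}

Our \emph{colors} are the numbers $0,1,\dots,7$. We identify them with $\F_2^3$ through their binary expansions, and write $\oplus$ for bitwise XOR.

\begin{definition}
A coloring $\varphi:E\to\{0,\dots,7\}$ is \textbf{good} if, for every $S\in\cT$, the four edges of $\delta(S)$ have distinct colors whose XOR is $0$.
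\end{definition}

Partners lie in a common cut of the hierarchy, so a good coloring gives them different colors. Let $T(\varphi)$ be the transversal that takes \emph{the edge of larger color} from each pair of partners. We first show that the parity of $T(\varphi)$ is cheap to correct when $\varphi$ is random. We then show that good colorings exist and that $T(\varphi)$ has distribution $\mu$.

\begin{lemma}\label{lem:cost}
Suppose that good colorings exist, and let $\varphi$ be a uniformly random one. A cheapest perfect matching $M$ on the odd degree vertices of $T=T(\varphi)$ satisfies $\Ex\,[c(M)]\le\frac37c(x)$.
\end{lemma}

\begin{proof}
Let $X$ be the set of edges with color at least $4$, that is, with leading bit $1$. The colors at each vertex have XOR zero (for $r$, use $\delta(r)=\delta(V-r)$), so all degrees in $X$ are even. Hence the symmetric difference $J=T\mathbin{\triangle}X$ has the same odd degree vertices as $T$. It contains edge-disjoint paths that pair up these vertices, and shortcutting the paths gives $c(M)\le c(J)$.

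An affine bijection $z\mapsto Lz\oplus t$ of $\F_2^3$ permutes the good colorings, because it preserves distinctness and $t$ cancels in an XOR of four colors. These maps can send any ordered pair of distinct colors to any other. So for an edge $a$ with partner $b$, the pair $(\varphi(a),\varphi(b))$ is uniform over the $56$ ordered pairs of distinct colors. By definition, $a\in J$ exactly when
\[
\varphi(b)<\varphi(a)\le 3\qquad\text{or}\qquad 4\le\varphi(a)<\varphi(b).
\]
This holds for $6+6$ of the pairs. Therefore $\Ex\,[c(J)]=\frac{12}{56}\,c(E)=\frac37\,c(x)$.
\end{proof}

\begin{lemma}\label{lem:count}
Every transversal $T$ equals $T(\varphi)$ for exactly $84\cdot2^{n-2}$ good colorings $\varphi$.
\end{lemma}

\begin{proof}
For each $d\ne0$, the eight colors fall into four \emph{$d$-classes} $\{z,z\oplus d\}$. Four colors $p,p',q,q'$ are distinct with XOR zero if and only if $\{p,p'\}$ and $\{q,q'\}$ are different $d$-classes for some $d\neq0$, namely $d=p\oplus p'$.

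We color the pairs of partners from the top of $\cT$ down. It is enough to choose the set of two colors for each pair, since the larger one must go to the edge in $T$. The two root pairs need different $d$-classes for some $d\ne 0$, which gives $7\cdot4\cdot3=84$ choices. Now suppose that $\delta(S)$ has been colored and meets its condition, where $S$ has children $A$ and $B$, and use the names in \eqref{eq:cuts}. Then $\{e,f\}$ and $\{g,h\}$ carry two different $d$-classes for some $d\ne0$. The conditions on $\delta(A)$ and $\delta(B)$ say precisely that $\{a,b\}$ carries one of the other two $d$-classes. So there are two choices at each of the $n-2$ non-singleton sets of $\cT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:count}, good colorings exist, and if $\varphi$ is a uniformly random one then $T=T(\varphi)$ is a uniformly random transversal. So $T\sim\mu$ by Fact~\ref{fact:mu}. We have $\Ex\,[c(T)]=c(x)$, and Lemma~\ref{lem:cost} gives $\Ex\,[c(M)]\le\frac37c(x)$.
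\end{proof}

We close with a variation that is not needed above. It shows that the step from $\frac43$ to $\frac{10}{7}$ corresponds to the step from two bits to three.

\begin{remark}\label{rem:four}
If the partners need not be sampled independently, the colors $\{0,1,2,3\}=\F_2^2$ suffice. Require XOR zero on every cut of $\cT$, and require only $\varphi(e)\ne\varphi(f)$, or equivalently $\varphi(g)\ne\varphi(h)$, at each non-singleton $S$. For $S=V-r$, give the colors $0,1$ to each of $\{e,f\}$ and $\{g,h\}$, and take these as the root pairs. Going down, put $\varphi(a)=z$ and $\varphi(b)=z\oplus\varphi(e)\oplus\varphi(f)$. Then $a$ and $b$ differ in color, and $\delta(A)$ and $\delta(B)$ have XOR zero. If $A$ is not a singleton, its remaining requirement is that $a$ differ in color from one particular edge among $b,e,f$. This excludes at most one value of $z$. The same holds for $B$, so some $z$ works.

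Now apply a uniformly random affine bijection of $\F_2^2$ to the colors. Let $T=T(\varphi)$, let $X$ be the set of edges with color at least $2$, and let $J=T\mathbin{\triangle}X$. Counting as in Lemma~\ref{lem:cost}, each edge lies in $T$ with probability $\frac12$ and in $J$ with probability $\frac2{12}$. So the multiset union of $T$ and $J$ is a connected spanning Eulerian multigraph of expected cost $\frac23c(E)=\frac43c(x)$. This is the bound of \cite{JKW25a} for half-integral cycle cut instances. Here $T$ need not have distribution $\mu$.
\end{remark}

\end{document}
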